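# A SHORT PROOF OF THE RISK BOUND FOR BAYESIAN SOLUTION ESTIMATORS IN PIECEWISE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davarnia, Kocuk and Cornuéjols bounded the risk added in a stochastic piecewise linear program when estimation and optimization are performed separately rather than jointly. We derive their bound from the triangle inequality and convexity, without computing an expectation or a derivative. In particular, (i) we obtain a stronger inequality under weaker assumptions, (ii) we show that their constant is best possible, (iii) we recover their explicit bounds for conjugate families as special cases, and (iv) by a separate argument, we improve their bounds for the median of $n$ independent points by a factor of at least $\sqrt{n-1}$.

**Key words.** Bayes risk, Solution estimator, Newsvendor problem, Stochastic median, Subadditivity

**AMS subject classifications.** 90C15, 62C10

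## 1. Introduction.

Our subject is the stochastic program

$$\max_{y\in\mathbb R}\ \mathbb E_{\boldsymbol x|\boldsymbol\theta}\Big[\sum_{i=1}^n f_i(x_i,y)\Big]. \tag{1}$$

Each $f_i$ is concave, with two affine pieces that meet at $x_i=y$. The distribution of $\boldsymbol x$ depends on an unknown parameter $\boldsymbol\theta$, for which we have a prior and an observation $\bar{\boldsymbol x}$. The *separate* estimation-optimization scheme (Separate-EO) solves (1) at the posterior mean of $\boldsymbol\theta$. The *joint* scheme (Joint-EO) averages the objective over the posterior. How much risk does the first scheme add?

Davarnia, Kocuk and Cornuéjols [5] answer this question in their Proposition 4.11. Their paper labels no statement as a theorem. We take this proposition, its general risk bound, as the main result, and we also treat the explicit risk estimates that accompany it. Numbering and comparisons refer to the preprint [5], of which [6] is a revised version.

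The proof in [5] works through distribution functions. It evaluates the objective by integration by parts under a tail condition, and differentiates it to express both estimators as roots of equations. It then brackets the roots using strict monotonicity of the cdfs, applies a tangent inequality, and bounds the derivative. We know of no other proof. Integrals of cdfs are also the usual tool for newsvendor regret; see [4]. For related comparisons of solution estimators, see [3] on admissibility, [7] on asymptotic regret, and [8] on adjusted plug-in rules.

We keep the outline of [5], which is to locate the two estimators and convert their distance into a loss. The simplification is that neither step needs distribution functions. The conversion holds for every realization of $\boldsymbol x$, where it is the triangle inequality for the check function of Koenker and Bassett [11]. The location step is the familiar fact that a sum of univariate convex functions is minimized between the minimizers of its terms; see [12]. Both facts are standard, and both are proved below.

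Section 2 sets up the model. Section 3 proves the main bound and its special cases. Section 4, which is not needed for these results, gives sharper estimates. Section 5 concludes.

## 2. Loss Function and Risk.

As in [5], let $f_i(x,y)$ equal $\bar a_ix+\bar b_iy+\bar c_i$ for $x\le y$ and $\tilde a_ix+\tilde b_iy+\tilde c_i$ for $x\ge y$, with the two expressions agreeing when $x=y$. Put

$$b_i=\tilde b_i,\qquad h_i=-\bar b_i=\bar a_i-\tilde a_i-\tilde b_i,\qquad q_i=\frac{b_i}{b_i+h_i}.$$

We take $b_i,h_i>0$. This is implicit in [5], since otherwise $f_i$ is monotone in $y$ and its expectation has no unique maximizer. Reading off the two slopes in $y$ gives

$$f_i(x,y)=f_i(x,x)-\ell_i(x-y),\qquad\text{where }\ \ell_i(u)=\max\{b_iu,\,-h_iu\}. \tag{2}$$

As a maximum of linear functions, $\ell_i$ is convex and satisfies the triangle inequality $\ell_i(u+v)\le\ell_i(u)+\ell_i(v)$. Define

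$$\ell=\sum_i\ell_i,\qquad K=\max\Big\{\sum_ib_i,\ \sum_ih_i\Big\},\qquad\text{so that }\ \ell(u)\le K|u|.$$

The stochastic median problem is the case $b_i=h_i=1$, in which $K=n$.

Given the observation, let $G_i$ be the distribution of $x_i$ at the posterior mean of its parameter, and let $H_i$ be its posterior predictive distribution. By (2), the Separate-EO estimator $s$ and the Joint-EO estimator $t$ are given by

$$s\in\operatorname*{argmin}_y\sum_i\mathbb E_{X\sim G_i}[\ell_i(X-y)],\qquad t\in\operatorname*{argmin}_y\sum_i\mathbb E_{Z\sim H_i}[\ell_i(Z-y)]. \tag{3}$$

The *single-term* estimators $s_i$ and $t_i$ minimize the $i$th terms of these sums. In [5], $s,t,s_i,t_i$ are written $\hat y^S,\hat y^{J,L},\hat y_i^S,\hat y_i^{J,L}$.

The risk $\mathcal R^L$ of an estimator is its expected shortfall from the optimal value of (1). We assume that the means and risks involved are finite. The optimal value and the terms $f_i(x_i,x_i)$ cancel in a difference of risks, so

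$$\Delta:=\mathcal R^L(s)-\mathcal R^L(t)=\mathbb E\Big[\sum_i\big(\ell_i(x_i-s)-\ell_i(x_i-t)\big)\Big]. \tag{4}$$

Here $\boldsymbol\theta$ follows the prior, and $\boldsymbol x,\bar{\boldsymbol x}$ are independent draws given $\boldsymbol\theta$. The coordinates of each draw may be dependent.

## 3. Piecewise Linear Structures.

### 3.1. The General Bound.

**Proposition 3.1.** *Assume that each single-term problem has a unique solution. Then,*

$$\Delta\ \le\ \mathbb E\Big[\max_{i,j}\ell(t_i-s_j)\Big]\ \le\ K\,\mathbb E\Big[\max\big\{\max_it_i-\min_is_i,\ \max_is_i-\min_it_i\big\}\Big]. \tag{5}$$

*Proof.* A convex function with a unique minimizer strictly decreases to the left of it and strictly increases to the right. Hence the first sum in (3) strictly decreases up to $\min_js_j$ and strictly increases from $\max_js_j$ on, so $s$ lies between these two points. Likewise, $t$ lies between $\min_it_i$ and $\max_it_i$. Thus $t-s$ is in the convex hull of the numbers $t_i-s_j$. For every $\boldsymbol x$, we obtain

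$$\sum_i\big(\ell_i(x_i-s)-\ell_i(x_i-t)\big)\ \le\ \ell(t-s)\ \le\ \max_{i,j}\ell(t_i-s_j)\ \le\ K\max_{i,j}|t_i-s_j|,$$

where the first step is the triangle inequality, the second is convexity of $\ell$, and the third is $\ell(u)\le K|u|$. The last maximum equals the one on the right of (5). Taking expectations and using (4) completes the proof. ∎

The outer inequality in (5) is Proposition 4.11 of [5], with the same constant. To compare hypotheses, recall that the minimizers of $\mathbb E[\ell_i(X-y)]$ are exactly the $q_i$-quantiles of $X$ [10]. In [5], the densities are assumed positive on their domain so that the cdfs increase strictly there. These quantiles are then unique, and Proposition 3.1 applies.

*Remark 3.2.* Uniqueness can be dropped if every estimator is chosen as the smallest minimizer of its problem. Each term still strictly decreases to the left of its smallest minimizer and is nondecreasing to the right, which locates $s$ and $t$ as before. So (5) also covers discrete models, such as the geometric-beta pair of [5].

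The next example shows that the constant $K$ cannot be lowered, and that $\Delta$ can be arbitrarily large.

*Example 3.3.* Take independent coordinates with likelihood $N(M\theta_i^2,1)$, $\theta_i\in\mathbb R$, and a prior uniform on $\{-1,1\}$. The posterior equals the prior, so $G_i=N(0,1)$ and $H_i=N(M,1)$. Therefore $s$ and $s_i$ do not depend on $M$, while $t=s+M$ and $t_i=s_i+M$. With $N$ standard normal, (4) gives

$$\Delta=\sum_i\mathbb E[\ell_i(M+N-s)-\ell_i(N-s)]=\ell(M)+O(1)\qquad\text{as }|M|\to\infty.$$

The right side of (5) is $K|M|+O(1)$, and $\ell(M)=K|M|$ for a suitable sign of $M$. ■

To express (5) through moments, [5] cites an inequality of Aven [2]. We include its short proof, which uses the Cauchy–Schwarz argument familiar from [1, 2].

**Corollary 3.4.** *In Proposition 3.1, assume also that $s_i\le t_i$ for all $i$, with finite variances. Then,*

$$\Delta\le K\Bigg(\max_i\mathbb E[t_i]-\min_i\mathbb E[s_i]+\sqrt{\tfrac{n-1}{n}\sum_i\operatorname{Var}(t_i)}+\sqrt{\tfrac{n-1}{n}\sum_i\operatorname{Var}(s_i)}\Bigg). \tag{6}$$

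*Proof.* The maximum on the right of (5) is now $\max_it_i+\max_i(-s_i)$. Let $u_i=t_i-\mathbb E[t_i]$, and let $\bar u$ be their average. For each $k$,

$$u_k-\bar u=\big(\boldsymbol e^k-\tfrac1n\boldsymbol 1\big)^{\intercal}\boldsymbol u\le\sqrt{\tfrac{n-1}{n}}\,\|\boldsymbol u\|.$$

Hence $\max_it_i\le\max_i\mathbb E[t_i]+\bar u+\sqrt{(n-1)/n}\,\|\boldsymbol u\|$. Now use $\mathbb E[\bar u]=0$ and $(\mathbb E\|\boldsymbol u\|)^2\le\sum_i\operatorname{Var}(t_i)$, and repeat with $-s_i$ in place of $t_i$. ∎

The explicit bounds of [5] now follow by substitution. The distributions involved are listed in Appendix A, and we omit indices when $n=1$.

### 3.2. Normal Likelihood with Normal Prior.

Let $x_i\sim N(\mu_i,\sigma_i^2)$ and $\mu_i\sim N(\mu_i^0,\delta_i^2)$. Put $\rho_i=\sigma_i^2/(\sigma_i^2+\delta_i^2)$ and $z_i=\Phi^{-1}(q_i)$, where $\Phi$ is the standard normal cdf. Following [5], let $d(\kappa)=\kappa\big(\sqrt{1+1/(1+\kappa^2)}-1\big)$ and $d^*=\max_{\kappa\ge0}d(\kappa)$.

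**Corollary 3.5** ([5, Propositions 4.4, 4.5 and 4.13]).

(i) *If $n=1$, then $\Delta\le\ell(z)\,\sigma(\sqrt{2-\rho}-1)\le\ell(z)\,\delta d^*$.*

(ii) *For the median problem,*

$$\Delta\le n\Bigg(\max_i\mu_i^0-\min_i\mu_i^0+2\sqrt{\frac{n-1}{n}\sum_i\frac{\delta_i^4}{\sigma_i^2+\delta_i^2}}\Bigg).$$

*Proof.* With $m_i$ the posterior mean, we have $s_i=m_i+z_i\sigma_i$ and $t_i=m_i+z_i\sigma_i\sqrt{2-\rho_i}$.

(i): Apply the first inequality of (5), and note that $\sigma(\sqrt{2-\rho}-1)=\delta\,d(\sigma/\delta)$.

(ii): Here $z_i=0$, so $s_i=t_i=m_i$. This variable has mean $\mu_i^0$ and variance $\delta_i^4/(\sigma_i^2+\delta_i^2)$. Apply (6). ∎

Propositions 4.4 and 4.5 of [5] are the cases $z\ge0$ and $z\le0$ of part (i).

### 3.3. Exponential Likelihood with Gamma Prior.

Let $x_i\sim\mathrm{Exp}(\lambda_i)$ and $\lambda_i\sim\mathrm{Gamma}(\alpha_i,\beta_i)$, with shape $\alpha_i>1$ and rate $\beta_i$. Put $c_i=\beta_i+\bar x_i$, $L_i=-\ln(1-q_i)$ and $r_i=L_i/(\alpha_i+1)$. The mean of $c_i$ and, for $\alpha_i>2$, its variance are

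$$C_i=\frac{\alpha_i\beta_i}{\alpha_i-1},\qquad W_i=\frac{\alpha_i\beta_i^2}{(\alpha_i-1)^2(\alpha_i-2)}.$$

**Corollary 3.6** ([5, Propositions 4.7 and 4.14]).

(i) *If $n=1$, then $\Delta\le b\,C\,(e^r-1-r)$.*

(ii) *For the median problem with all $\alpha_i>2$,*

$$\Delta\le n\Bigg(\max_i(e^{r_i}-1)C_i-\min_ir_iC_i+\sqrt{\tfrac{n-1}{n}\sum_i(e^{r_i}-1)^2W_i}+\sqrt{\tfrac{n-1}{n}\sum_ir_i^2W_i}\Bigg).$$

*Proof.* We have $s_i=c_ir_i\le c_i(e^{r_i}-1)=t_i$. The first inequality of (5) gives (i), and (6) gives (ii). ∎

Part (ii) corrects two misprints in the displayed statement of [5, Proposition 4.14]. That formula omits the square in the first radical and the factor $1/(\alpha_i+1)$ in the minimum. As printed, it is negative for $n=1$ and $\alpha=3$, whereas $\Delta\ge0$.

*Remark 3.7.* The quadratic-loss identity [5, Proposition 4.8] also has a short proof. Let $n=1$ and $\alpha>2$. The true solution is $L/\lambda$, and the Joint-EO estimator under this loss is its posterior mean $Lc/\alpha$. The error of a posterior mean is orthogonal to every square-integrable function of the data. The difference of the quadratic risks is therefore

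$$\mathbb E\Big[\Big(\frac{Lc}{\alpha}-\frac{Lc}{\alpha+1}\Big)^2\Big]=\frac{L^2\,\mathbb E[c^2]}{\alpha^2(\alpha+1)^2}=\frac{L^2\beta^2}{\alpha(\alpha+1)^2(\alpha-2)}.$$

## 4. Termwise Bounds.

Bound (5) compares $t_i$ with $s_j$ even when $i\ne j$. We can avoid this by weak duality, as used in quantile regression [10]. The remainder term below is a relative of the one in Knight's identity [9].

In this section, we require $H_i$ to be the distribution of $x_i$ given the whole observation $\bar{\boldsymbol x}$. The formulas of Appendix A meet this requirement when the pairs $(\theta_i,\bar x_i)$ are independent.

**Proposition 4.1.** *Assume that each $G_i$ is continuous. Given $\bar{\boldsymbol x}$, let $(X_i,Z_i)$ be any pair with marginals $G_i$ and $H_i$. Let $A_i$ be the event that exactly one of $X_i,Z_i$ exceeds $s$. Then,*

$$\Delta\le\sum_i(b_i+h_i)\,\mathbb E\big[|Z_i-s|\,\mathbf 1_{A_i}\big].$$

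*Proof.* Condition on $\bar{\boldsymbol x}$. Set $\xi_i=b_i$ if $X_i>s$, and $\xi_i=-h_i$ otherwise. The derivative of the first sum in (3) at its minimizer $s$ is $-\sum_i\mathbb E[\xi_i]$, which therefore vanishes. Since $\ell_i(u)\ge\xi_iu$,

$$\sum_i\mathbb E[\ell_i(Z_i-t)]\ \ge\ \sum_i\mathbb E[\xi_i(Z_i-t)]\ =\ \sum_i\mathbb E[\xi_i(Z_i-s)].$$

Checking the sign cases gives $\ell_i(Z_i-s)-\xi_i(Z_i-s)=(b_i+h_i)|Z_i-s|\mathbf 1_{A_i}$. As $Z_i$ and $x_i$ have the same conditional distribution, the claim follows from (4) after averaging over $\bar{\boldsymbol x}$. ∎

**Corollary 4.2.** *With independent coordinates, the models of Sections 3.2 and 3.3 satisfy, respectively,*

$$\text{(i)}\ \ \Delta\le\sum_i\frac{(b_i+h_i)\,\sigma_i(1-\rho_i)^2}{4e\sqrt\pi},\qquad\qquad\text{(ii)}\ \ \Delta\le\sum_i\frac{(b_i+h_i)\,\beta_i}{e\,\alpha_i(\alpha_i-1)}.$$

*Proof.* Fix $\bar{\boldsymbol x}$ and one coordinate, and drop its index. The symbol $s$ still denotes the estimator for the whole sum.

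(i): Let $N$ be standard normal with density $\varphi$, and let $\tau=\sigma\sqrt{2-\rho}$. Take $X=m+\sigma N$ and $Z=m+\tau N$. Write $s=m+\tau\zeta$, where we may assume $\zeta\ge0$ by symmetry. Then

$$\mathbb E[|Z-s|\mathbf 1_A]=\tau\int_\zeta^{\zeta\tau/\sigma}(u-\zeta)\varphi(u)\,du\le\frac\tau2\Big(\frac\tau\sigma-1\Big)^2\zeta^2\varphi(\zeta).$$

It remains to use $\tau\le\sqrt2\,\sigma$, $\ \tau/\sigma-1\le(1-\rho)/2$ and $\zeta^2\varphi(\zeta)\le2/(e\sqrt{2\pi})$.

(ii): Take $X=cV$ and $Z=c(e^V-1)$, with $V\sim\mathrm{Exp}(\alpha+1)$. Write $s=c\zeta$, where $\zeta>0$ because $s\ge\min_js_j>0$. Then $A=\{s<Z\le c(e^\zeta-1)\}$, so

$$\mathbb E[|Z-s|\mathbf 1_A]\le\int_s^{c(e^\zeta-1)}\Pr(Z>y)\,dy=\frac c\alpha\big[(1+\zeta)^{-\alpha}-e^{-\alpha\zeta}\big].$$

The bracket is positive and tends to zero as $\zeta\to0$ and as $\zeta\to\infty$. At its maximum, $(1+\zeta)^{-\alpha-1}=e^{-\alpha\zeta}$, so its value there is $\zeta e^{-\alpha\zeta}\le1/(e\alpha)$. Averaging with $\mathbb E[c]=\alpha\beta/(\alpha-1)$ gives (ii). ∎

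To compare these bounds with those of [5], consider the median problem with $n\ge2$, and put $S=\sum_i\sqrt{\operatorname{Var}(s_i)}$. In both models, $\mathbb E[t_i]\ge\mathbb E[s_i]$ and $\operatorname{Var}(t_i)\ge\operatorname{Var}(s_i)$. By Cauchy–Schwarz, the bounds in Corollaries 3.5(ii) and 3.6(ii) are thus at least $2\sqrt{n-1}\,S$.

The bounds in Corollary 4.2 are at most $2S$. In the normal model, this follows from $\sigma_i(1-\rho_i)^2\le\delta_i^2/\sqrt{\sigma_i^2+\delta_i^2}$. In the exponential model with $\alpha_i>2$, it follows from $1/(e\alpha_i)\le\ln2/(\alpha_i+1)=r_i$ and $\beta_i/(\alpha_i-1)\le\sqrt{W_i}$. The gain is therefore a factor of at least $\sqrt{n-1}$.

## 5. Conclusion.

The risk bound of [5] is the expectation of an inequality that holds for every outcome. Proving it in that form removes the need for densities, tail conditions and optimality equations, and one statement then covers both the single-term and the median estimates. Its constant is optimal over all models, although a termwise comparison does better for the median problem in the two conjugate families above.

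## Appendix A. Conjugate Distributions.

The following formulas are standard.

**A.1. Normal likelihood with normal prior.**

- The posterior is $N(m,\sigma^2(1-\rho))$, with $m=\rho\mu^0+(1-\rho)\bar x$.
- Hence $G=N(m,\sigma^2)$ and $H=N(m,\sigma^2(2-\rho))$.
- Marginally, $\bar x\sim N(\mu^0,\sigma^2+\delta^2)$.

**A.2. Exponential likelihood with gamma prior.**

- The posterior is $\mathrm{Gamma}(\alpha+1,c)$, with $c=\beta+\bar x$.
- Hence, for $y\ge0$, the upper tails of $G$ and $H$ are $e^{-(\alpha+1)y/c}$ and $(1+y/c)^{-\alpha-1}$.
- Marginally, $\Pr(c>u)=(\beta/u)^\alpha$ for $u\ge\beta$, so $\mathbb E[c^k]=\alpha\beta^k/(\alpha-k)$ for $k<\alpha$.
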